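# How Much Can Sensor Density Speed Up Correlation-Based Fault Detection?

Claude

*Autonomous unpublished manuscript*

## Abstract

A failed sensor can be recognized by a drop in its correlation with nearby sensors. Treating correlation scores as independent, Rajagopal, Nguyen, Ergen and Varaiya obtained a detection delay inversely proportional to the sensor density $\eta$. We determine the optimal order of the delay when the scores have their exact joint distribution. The sensors take noiseless, temporally independent samples of a rough Gaussian field. The neighbors of the monitored sensor are Poisson distributed and never fail, and the false alarm probability $\alpha$ tends to zero first. For exponential correlation in the plane and blocks of $T\ge3$ samples, the optimal mean delay per unit of $|\log\alpha|$ has order $1/(\log\eta+(\eta/T)^{1/3})$ if the sensor uses the scores of its own links. The order improves to $\eta^{-1/3}$ if it also correlates its neighbors with each other, although the fault does not affect those scores. This last order requires $\Theta(\eta^{1/3})$ neighbors. We prove the corresponding laws in every dimension and for every roughness exponent in $(0,1)$.

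## 1. Introduction

A sensor measures a random field, surrounded by other sensors that measure the same field. At an unknown time it breaks and begins to report values that look normal but are unrelated to its surroundings. The fault can be found only by comparison with the neighbors. We ask how much faster it can be found when the network is made denser.

Rajagopal, Nguyen, Ergen and Varaiya [1] proposed to compute, for each block of $T$ samples, the empirical correlation between the sensor and each neighbor, and to run a change point test on these *link scores*. Their analysis takes the scores to be independent, so that information adds over links. For a Poisson field of reliable neighbors of density $\eta$ in a fixed disk, it gives a delay of order $1/\eta$ [1, Section 7].

Consider, however, closely spaced traffic detectors on a freeway. If traffic near one detector happens to vary little during a block, that detector can lose its correlation with all of its neighbors at once. One accident then explains many low scores. The attainable delay is governed by the probability of the most likely such accident, and we determine the order of its exponent.

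Section 2 describes earlier work. Section 3 sets up the model: a Gaussian field on $\mathbb R^k$ with roughness exponent $H\in(0,1)$, sampled without noise and independently over time, with neighbors that do not fail. Put

$$\gamma=\frac{2H}{2H+k}.$$

Section 4 gives matching bounds on the delay in the limit of small false alarm probability. The order is $1/(\log\eta+(\eta/T)^\gamma)$ with the sensor's own link scores and $\eta^{-\gamma}$ with all pairwise scores. Thus no rule based on these scores attains $1/\eta$. Sections 5 and 6 treat the block length, the communication radius and energy. Section 7 specializes to exponential correlation. The proofs are in the appendices.

## 2. Related Work

The model of [1] was developed further in [2]. Amini and Nguyen [3] found asymptotically optimal rules for it on general graphs. Both papers assume that link observations are independent given the failure times. Cao and Xie [4] detect faulty sensors from a network of Pearson correlations. Their information bound also assumes independent scores, and is linear in the number of affected links. Banerjee, Firouzi and Hero [5] do work with the distribution of a statistic of the sample correlation matrix, but they require a sparse covariance matrix, which a densely sampled field does not have.

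Tradeoffs among density, energy and information in correlated fields were studied by Anandkumar, Tong and Swami [6] and by Sung, Poor and Yu [7]. There the inference concerns the whole field and is based on the measurements themselves. Here it concerns one sensor, and the difficulty comes from the normalization in the scores. We know of no earlier determination of the density dependence of the delay for such scores.

Several ingredients are classical. The reduction of delay to Kullback–Leibler information is due to Tartakovsky and Veeravalli [8]. The prediction error estimates belong to kriging and local nondeterminism [9, 10], and the two-sensor calculation goes back to Fisher [11]. Our interpolation lemma adapts smooth atomic decompositions [12] to a random point set. The exponent $\gamma$ is familiar from nonparametric regression [13], and it arises here from a similar optimization over the width of a bump, even though our measurements contain no noise.

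## 3. Problem statement

### 3.1. Set-up and assumptions

The monitored sensor is at the origin of $\mathbb R^k$. Write $B_R$ for the ball of finite radius $R$ around it.

- The neighbors form a Poisson process $V$ of intensity $\eta$ in $B_R$. As in [1, Section 7.3], they never fail. Put $V_0=V\cup\{0\}$.
- At successive sampling times the environment consists of independent copies of a centered stationary Gaussian field $\xi$ with unit variance and correlation function $\rho$. A working sensor reports the value at its location.
- The spectral density of $\rho$ lies between two positive multiples of $(1+|\omega|^2)^{-H-k/2}$, where $0<H<1$. This includes the Matérn correlations of smoothness $H$. Exponential correlation, $\rho(x)=\beta^{|x|}$ with $0<\beta<1$, has $H=1/2$.
- Samples are grouped into blocks of length $T\ge3$. From block $\lambda$ on, the monitored sensor reports independent standard normal values. The time $\lambda$ is independent of everything else, and $\mathbb P(\lambda>j)=e^{-dTj}$ for a failure rate $d>0$.

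The locations and all parameters are known. The positive constants $c,C$ depend only on $k,\rho,d$, and $f\asymp g$ means $cg\le f\le Cg$. All results hold for $\eta\ge\eta_0(k,\rho,d)$, uniformly in $T$ and $R$ over the stated ranges.

### 3.2. Correlation scores

Let $S(v,w)$ be the Pearson correlation of the blocks reported at $v$ and $w$. We compare three classes of stopping rules, according to what they observe in each block.

- **Link:** the scores $S(0,v)$, $v\in V$. These are the observations behind the tradeoff in [1].
- **All:** the scores $S(v,w)$, $v,w\in V_0$.
- **Raw:** all reported samples.

Transforming the scores, for example by Fisher's transformation, adds no information. Lower bounds on the delay in the second class also cover any exchange of messages computed from scores within $V_0$.

### 3.3. Performance metrics

*Definition 1 (**Optimal delay**).* For a class of rules and a placement $V$, let

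$$\Delta(V)=\lim_{\alpha\to0}\frac{T}{|\log\alpha|}\ \inf_{\nu:\ \mathbb P(\nu<\lambda)\le\alpha}\mathbb E[\nu-\lambda\mid\nu\ge\lambda].$$

The factor $T$ converts blocks to samples. The *optimal mean delay* is the average over placements, $\mathcal D=\mathbb E\,\Delta(V)$. We write $\mathcal D_{\rm link}$, $\mathcal D_{\rm all}$ and $\mathcal D_{\rm raw}$ for the three classes.

## 4. Detection in a Dense Network

### 4.1. Background

Fix $V$. Let $P_0$ and $P_1$ describe one block before and after the fault, and let $K$ be the divergence $\mathrm{KL}(P_1\|P_0)$ of the observations available to the class.

We use the following result of [8]. Suppose the observations are i.i.d. before and after a change, the divergences in both directions are positive and finite, and the change time is geometric with parameter $p$. Then the optimal delay is asymptotic to $|\log\alpha|/(K+|\log(1-p)|)$, and Shiryaev's posterior threshold rule attains it.

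Our divergences are finite because the raw samples are nondegenerate Gaussian vectors. Hence

$$\Delta(V)=\frac1{K/T+d}.\tag{1}$$

When $K=0$ only the prior is available, and (1) still holds.

Raw samples provide a simple benchmark. Let $\sigma^2=\operatorname{Var}(\xi(0)\mid\xi(v),v\in V)$. The Gaussian divergence formula gives

$$K_{\rm raw}/T=\sigma^{-2}-1+\log\sigma.\tag{2}$$

Standard prediction bounds, recalled in Appendix A, then give $\mathcal D_{\rm raw}\asymp\eta^{-2H/k}$ for $R\ge1$.

### 4.2. Detection from a sensor's own links

**Theorem 4.1.** *For $R\ge1$,*

$$\mathcal D_{\rm link}\asymp\frac1{\log\eta+(\eta/T)^\gamma}.$$

*If moreover $T\ge\eta$, then as $\eta\to\infty$,*

$$\mathcal D_{\rm link}=(1+o(1))\frac{k}{H\log\eta},$$

*and this is attained using only the score of the nearest neighbor.*

For long blocks, therefore, all the other links together contribute nothing to first order.

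### 4.3. Detection from all pairwise scores

**Theorem 4.2.** *Let $R_*=\eta^{-1/(2H+k)}$. For $R\ge R_*$,*

$$\mathcal D_{\rm all}\asymp\eta^{-\gamma}.$$

The scores between neighbors have the same joint law before and after the fault. Yet for $T\ge\eta$ they improve the delay from order $1/\log\eta$ to a negative power of $\eta$.

The proof follows this picture. A working sensor imitates a failed one if the amplitude of the field during the block dips nearly to zero at its location. A narrow dip also decorrelates nearby neighbors from each other, and their mutual scores expose it. To stay hidden, the field must be unusually smooth wherever its amplitude is small. A dip of radius $L$ costs about $L^{-2H}$ in log-probability per sample, and hiding it from the sensors inside costs about $\eta L^k$. The two costs balance at $L=R_*$.

### 4.4. A test that attains the power laws

One bit per block is enough. Put $h=\eta^{-1/k}$ and $n=T-1$.

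(a) *Choose pairs.* Tile space by translates of $[0,5h]^k$, with the origin at a corner. In each tile contained in $B_L$, take one sensor from each of the subcubes corresponding to $[h,2h]^k$ and $[3h,4h]^k$, if both are occupied. Call the resulting pairs $(w_i,v_i)$, $1\le i\le J$.

(b) *Find witnesses.* Pair $i$ is a *witness* if $S(0,v_i)\le0$ and its two sensors *agree*. For a large constant $A$, agreement means

$$1-S(v_i,w_i)^2\le A^2h^{2H}\quad\text{(all scores)},$$

$$|t(v_i)-t(w_i)|\le Ah^H/\sqrt n\quad\text{(link scores)},$$

where $t(v)=S(0,v)/\sqrt{1-S(0,v)^2}$.

(c) *Accumulate evidence.* Let $G$ be the event that there are at least $J/8$ witnesses. Run Shiryaev's rule on the indicators of $G$ in successive blocks.

With all scores and $L=R_*$, this test has mean delay $O(\eta^{-\gamma})$. With link scores and $L=(n/\eta)^{1/(2H+k)}$, it has mean delay $O((T/\eta)^\gamma)$ once $\eta/T$ exceeds a constant.

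## 5. Time Scale Selection

Long blocks help to average out environmental events. In the independent-score model, if the score variances are equal before and after the fault, the delay in samples does not depend on $T$ [1, Section 6].

For a sensor's own links in our model, long blocks are costly. By Theorem 4.1 the delay grows like $T^\gamma$ until $T$ is of order $\eta/(\log\eta)^{1/\gamma}$. After that it has the same order as with the nearest neighbor alone.

Theorem 4.2 removes this cost, since its order does not depend on $T$. In the architecture of [1] the sensor already receives its neighbors' blocks, so correlating them with each other needs no further transmission.

## 6. Energy, radius and delay

The next result describes neighborhoods smaller than $B_{R_*}$.

**Theorem 6.1.** *Let $m=\eta R^k$. If $\log\eta\le m\le\eta^\gamma$, then*

$$\mathcal D_{\rm all}\asymp\frac1{m\log(e\eta^\gamma/m)}.$$

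The mean number of neighbors is proportional to $m$, and $\mathcal D_{\rm all}$ is nonincreasing in $R$. So a ball containing on the order of $\eta^\gamma$ neighbors is necessary and sufficient for the optimal order. Further neighbors improve the delay by at most a constant factor.

Suppose, as in [1], that sending a sample costs energy proportional to squared distance. The mean energy per sampling period is then of order $\eta R^{k+2}$. At a fixed radius it grows linearly with $\eta$. At $R=R_*$ it is of order

$$\eta^{-2(1-H)/(2H+k)}.$$

With this radius, the delay and the transmission energy of a sensor both tend to zero as the density increases.

## 7. Examples

The table gives the results for $\rho(x)=\beta^{|x|}$, the decay law that motivates [1, Section 7.1]. The entries are orders of magnitude, except in the row for $T\ge\eta$, where they are asymptotic equivalents. The delay rows assume a fixed $R\ge1$.

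| | Line ($k=1$) | Plane ($k=2$) |
|---|---|---|
| Delay if scores were independent | $\eta^{-1}$ | $\eta^{-1}$ |
| $\mathcal D_{\rm link}$ | $1/(\log\eta+(\eta/T)^{1/2})$ | $1/(\log\eta+(\eta/T)^{1/3})$ |
| $\mathcal D_{\rm link}$ for $T\ge\eta$ | $2/\log\eta$ | $4/\log\eta$ |
| $\mathcal D_{\rm all}$ | $\eta^{-1/2}$ | $\eta^{-1/3}$ |
| $\mathcal D_{\rm raw}$ | $\eta^{-1}$ | $\eta^{-1/2}$ |
| Number of neighbors within $R_*$ | $\eta^{1/2}$ | $\eta^{1/3}$ |
| Energy per period at $R_*$ | $\eta^{-1/2}$ | $\eta^{-1/3}$ |

## 8. Discussion and Conclusions

Correlation scores are unaffected by sensor gains and offsets. In a dense rough field this invariance costs a power of the density in delay. For long blocks, restricting a sensor to its own links loses a further factor of order $\eta^\gamma/\log\eta$, and that loss can be avoided by local computation.

The results have three limitations. First, $\alpha$ tends to zero before $\eta$ grows, so they describe delays that span many blocks. Second, only one sensor can fail. Third, the samples are noiseless and independent over time. With independent measurement noise of fixed positive variance, the prediction error in (2) stays bounded below, and none of the three mean delays tends to zero. We have not determined the leading constants of the power laws or treated fields with $H\ge1$.

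## Appendix A. Preliminaries

**Blocks as vectors.** Express each centered block in an orthonormal basis of the complement of the constant vector. The field becomes $X(x)\in\mathbb R^n$, $n=T-1\ge2$, whose coordinates are independent copies of $\xi$. Scores are cosines of angles. The monitored sensor's vector is $X(0)$ under $P_0$ and an independent standard normal vector under $P_1$.

For link scores, rotate that vector onto the positive first axis. Under $P_1$ the rotated field is $(\xi,Z)$, where $Z$ consists of $n-1$ further independent copies of $\xi$, and

$$t(v)=\xi(v)/|Z(v)|.\tag{3}$$

Let $\Sigma_W$ be the covariance matrix of $\xi$ on a finite set $W$. Put $\rho_V=(\rho(v))_{v\in V}$ and $\Gamma=\Sigma_V-\rho_V\rho_V^\top$. The field $X-\rho X(0)$ is rotation invariant and independent of $X(0)$. Under $P_0$ the rotated vectors are therefore $(\chi,0)$ at the origin and $(y_v,Y_v)$ at $v$, with the following law $\widetilde P_0$:

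- $\chi$ is the length of a standard normal vector in $\mathbb R^n$;
- given $\chi$, the vector $y$ is $N(\chi\rho_V,\Gamma)$;
- the $n-1$ coordinates of $Y$ are independent $N(0,\Gamma)$ vectors, independent of $(\chi,y)$.

Here $t(v)=y_v/|Y_v|$.

**Norms.** We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable or vector. Let $\mathcal H$ be the reproducing kernel Hilbert space of $\rho$. By the spectral assumption its norm is equivalent to the Sobolev norm of order $H+k/2$. Fourier integration gives

$$\|\xi(x)-\xi(x')\|_2\le C|x-x'|^H,\qquad \|f(\cdot/\ell)\|_{\mathcal H}\le C\ell^{-H}\|f\|_{\mathcal H}\quad(0<\ell\le1).\tag{4}$$

For a function $f$ on $W$, put $\|f\|_W^2=f^\top\Sigma_W^{-1}f$. This is the least squared $\mathcal H$-norm of an extension of $f$.

For $v\notin W$, the squared norm on $W\cup\{v\}$ of the indicator of $v$ is the reciprocal of a conditional variance. Extending the indicator by a smooth bump and using (4), we obtain

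$$\operatorname{Var}(\xi(v)\mid\xi(w),w\in W)\ge c\min(1,\operatorname{dist}(v,W))^{2H}.\tag{5}$$

Block inversion of $\Sigma_{V_0}$ gives

$$\det\Sigma_{V_0}=\det\Gamma=\sigma^2\det\Sigma_V,\qquad \rho_V^\top\Gamma^{-1}\rho_V=\sigma^{-2}-1,\qquad \|f\|_{V_0}^2=f_V^\top\Gamma^{-1}f_V\ \text{ if }f(0)=0.\tag{6}$$

**The nearest neighbor.** Let $\delta=\min(1,\operatorname{dist}(0,V))$. By (4) and (5), $\sigma\asymp\delta^H$. For $R\ge1$ and $r<1$ we have $\mathbb P(\delta>r)=\exp(-|B_1|\eta r^k)$. Hence, for $R\ge1$,

$$\mathbb E\log(1/\sigma)\le(H/k)\log\eta+C,\qquad \mathbb E\sigma^2\asymp\eta^{-2H/k}.\tag{7}$$

The right side of (2) lies between $(\sigma^{-2}-1)/2$ and $\sigma^{-2}-1$. Thus $\Delta_{\rm raw}\asymp\sigma^2$, which proves the benchmark in Section 4.1.

## Appendix B. Lower bounds on the delay

By (1) and Jensen's inequality,

$$\mathcal D\ge\frac1{\mathbb EK/T+d}.\tag{8}$$

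To bound $K$, we modify the faulty data without changing the observed scores. By data processing, $K$ is at most the divergence of the modified data from working data.

### B.1. Interpolation at Poisson points

**Lemma 1.** *Let $0<L\le1$ and $M=\eta L^k\ge1$. Let $F$ be a measurable random function on $\mathbb R^k$, independent of $V$ and zero outside $B_L$, such that $\|F(x)-F(x')\|_2\le|x-x'|^H$ for all $x,x'$. Then $\mathbb E\|F\|_{V_0}^2\le CM$.*

*Proof.* Choose a smooth, compactly supported $\theta\ge0$ with $\sum_{z\in\mathbb Z^k}\theta(x-z)=1$. Put

$$\ell_j=2^{-j}L,\qquad\theta_{j,z}(x)=\theta(x/\ell_j-z),\qquad F_j=\sum_zF(\ell_jz)\theta_{j,z}.$$

At each $x$ we have $F_j(x)\to F(x)$ in $L^2$. For $j\ge1$,

$$F_j-F_{j-1}=\sum_{z,z'}\big(F(\ell_jz)-F(\ell_{j-1}z')\big)\theta_{j,z}\theta_{j-1,z'}.$$

Call these summands atoms of level $j$, and call the summands of $F_0$ atoms of level zero. Omit those that vanish because the supports are disjoint or all their grid points lie outside $B_L$.

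An atom of level $j$ is a coefficient of $L^2$ norm at most $C\ell_j^H$ times a smooth bump of scale $\ell_j$. At each level there are at most $C2^{jk}$ atoms, and their supports have bounded overlap. All supports lie in one ball $B'$ of radius $CL$.

Condition on $V$. For $v\in V_0\cap B'$, let $j(v)$ be the least $j\ge0$ with $2\ell_j\le\operatorname{dist}(v,V_0\setminus\{v\})$. Keep an atom of level $j$ if its support contains some $v$ with $j(v)>j$. Only finitely many atoms are kept.

At $v$, every discarded atom that contributes has level at least $j(v)$. So the difference $e_v$ between $F(v)$ and the sum of the kept atoms satisfies $\|e_v\|_2\le C\ell_{j(v)}^H$. Add the correction $e_v\,\zeta((x-v)/\ell_{j(v)})$, where $\zeta$ is smooth, supported in the open unit ball, and equal to one at zero. The corrections have disjoint supports, and each vanishes at all other points of $V_0$. The resulting function equals $F$ on $V_0$.

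Let $I_j$ be the sum of the kept atoms of level $j$ and the corrections with $j(v)=j$. Let $N_j$ be its number of terms. Then $I_j(\ell_j\,\cdot)$ is a sum of $N_j$ unit-scale bumps with bounded overlap. Its squared Sobolev norm, of a fixed integer order above $H+k/2$, has conditional mean at most $CN_j\ell_j^{2H}$. By (4),

$$\mathbb E\|I_j\|_{\mathcal H}^2\le C\,\mathbb EN_j.$$

Volume counting gives $N_j\le C2^{jk}$. For $j\ge1$, $N_j$ is also at most $C$ times the number of $v\in V_0\cap B'$ that have another point of $V_0$ within distance $4\ell_j$. Counting pairs, the mean of this number is at most $C(1+M)\eta\ell_j^k\le CM^22^{-jk}$. Minkowski's inequality now gives

$$\big(\mathbb E\|F\|_{V_0}^2\big)^{1/2}\le C\sum_{j\ge0}\min\big(2^{jk/2},M2^{-jk/2}\big)\le C\sqrt M.\qquad\blacksquare$$

### B.2. The cost of a dip

Fix a smooth $a_0:\mathbb R^k\to[0,1]$ that equals $|x|^2$ for $|x|\le1/2$, is at least $1/4$ for $|x|\ge1/2$, and equals one for $|x|\ge1$. For $L$ as in Lemma 1, put $a(x)=a_0(x/L)$ and $\varphi=1-a$. Since $\log a_0$ is integrable,

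$$\mathbb E\sum_{v\in V}\log(1/a(v))\le C\eta L^k.\tag{9}$$

Let $F=\varphi\,(\xi-\xi(0))$. Then

$$\|F(x)\|_2\le C\min(L,|x|)^H,\qquad\|F(x)-F(x')\|_2\le C|x-x'|^H.\tag{10}$$

The first bound follows from (4). For the second we may assume $x\in B_L$. Write

$$F(x)-F(x')=(\varphi(x)-\varphi(x'))(\xi(x)-\xi(0))+\varphi(x')(\xi(x)-\xi(x')),$$

and use $|\varphi(x)-\varphi(x')|\le C(|x-x'|/L)^H$.

Since $\varphi\xi=\varphi\xi(0)+F$, Lemma 1 and (4) give

$$\mathbb E\|\varphi\xi\|_{V_0}^2\le C(L^{-2H}+\eta L^k).\tag{11}$$

For a function $s$ that is positive on $V$ and has $s(0)=0$, define

$$\Psi(s)=\mathbb E_\xi\|s\xi\|_{V_0}^2-|V|-2\sum_{v\in V}\log s(v).$$

For any fixed $f$ we have $\mathbb E_\xi\langle\xi,f\xi\rangle_{V_0}=\sum_{v\in V_0}f(v)$. Expanding $s\xi=\xi-(1-s)\xi$ therefore yields

$$\Psi(s)=\mathbb E_\xi\|(1-s)\xi\|_{V_0}^2-1+2\sum_{v\in V}\big(s(v)-1-\log s(v)\big).\tag{12}$$

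### B.3. All scores

Under $P_1$, multiply the vector at each $v\in V$ by $s(v)$, and the monitored sensor's vector by $\sigma$. No score changes. The $n$ coordinates remain independent, and each has the law of $(\sigma\xi',(s(v)\xi(v))_{v\in V})$, where $\xi'$ is an independent standard normal variable.

The diagonal entry of $\Sigma_{V_0}^{-1}$ at the origin is $\sigma^{-2}$. By (6) and the Gaussian divergence formula, each coordinate has divergence exactly $\Psi(s)/2$ from $N(0,\Sigma_{V_0})$. Thus

$$K_{\rm all}\le n\Psi(s)/2.$$

Take $s=a$ and $L=R_*$, so that $L^{-2H}=\eta L^k=\eta^\gamma$. Equations (9), (11) and (12) give, for every $R$,

$$\mathbb EK_{\rm all}\le Cn\eta^\gamma.\tag{13}$$

For Theorem 6.1, take $L=R$ and $s=a/\sqrt b$, where

$$b=R^{-2H}/m=(\eta^\gamma/m)^{1+2H/k}\ge1.$$

By (11), $\mathbb E\|a\xi\|_{V_0}^2\le2\,\mathbb E(|V|+1)+2\,\mathbb E\|\varphi\xi\|_{V_0}^2\le Cmb$. The definition of $\Psi$ and (9) then give

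$$\mathbb EK_{\rm all}\le Cnm(1+\log b).$$

Together with (8), these estimates prove the lower bounds in Theorems 4.2 and 6.1.

### B.4. Link scores

We show that for $R\ge1$,

$$\mathbb EK_{\rm link}/n\le(H/k)\log\eta+C+C(\eta/n)^\gamma.\tag{14}$$

By (8), this proves both lower bounds in Theorem 4.1. For $n<10$, (14) follows from (13), since $K_{\rm link}\le K_{\rm all}$. Assume $n\ge10$. The construction below pays the cost $\Psi$ in one coordinate instead of all $n$.

*Step 1: the modified data.* Starting from the fields $(\xi,Z)$ in (3), set

$$Y(x)=Z(x)-\varphi(x)Z(0),\qquad s(x)=\frac{|Y(x)|}{|Z(x)|},\qquad y_v=s(v)\xi(v).$$

Let $\chi$ be $\sigma$ times the length of an independent standard normal vector in $\mathbb R^n$. Then $s(0)=0$, and almost surely $s>0$ on $V$. Also $y_v/|Y(v)|=\xi(v)/|Z(v)|$, so the link scores have their $P_1$ law. Hence $K_{\rm link}\le\mathrm{KL}(Q\|\widetilde P_0)$, where $Q$ is the law of $(\chi,y,Y|_V)$.

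Under both laws $\chi$ and $Y$ are independent. The chain rule gives three terms.

The divergence for $\chi$ is $n\log(1/\sigma)+n(\sigma^2-1)/2\le n\log(1/\sigma)$.

Next, $Y=(Z-\rho Z(0))+(\rho-\varphi)Z(0)$. On $V$ the first summand has the law required by $\widetilde P_0$, and it is independent of $Z(0)$. By convexity and (6), the divergence for $Y$ is at most

$$\tfrac{n-1}2\|\rho-\varphi\|_{V_0}^2\le\tfrac n2\big(1+\|\varphi\|_{\mathcal H}\big)^2\le CnL^{-2H}.$$

Finally, by convexity, the conditional divergence for $y$ can only increase if we condition on all of $Z$. Given $(\chi,Z)$, the vector $y$ is centered Gaussian. By (6), its divergence from $N(\chi\rho_V,\Gamma)$ is

$$\tfrac12\big[\Psi(s)+\chi^2(\sigma^{-2}-1)+\log\sigma^2\big].$$

Given $V$ we have $\mathbb E\chi^2=n\sigma^2$. Adding the three terms and averaging over $V$ gives

$$\mathbb EK_{\rm link}\le n\,\mathbb E\log(1/\sigma)+CnL^{-2H}+\tfrac12\mathbb E\Psi(s).\tag{15}$$

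*Step 2: regularity of $s$.* Put $g=s-a$, which vanishes outside $B_L$. We claim that

$$\|g(x)\|_2\le C,\qquad\|g(x)-g(x')\|_2\le C|x-x'|^H.\tag{16}$$

Let $U=\varphi\,(Z-Z(0))$, so that $Y=aZ+U$. Then $g=N/|Z|$, where

$$N(x)=\Phi(a(x),Z(x),U(x)),\qquad\Phi(p,z,u)=|pz+u|-p|z|.$$

For $0\le p\le1$, the function $\Phi$ is 2-Lipschitz in $z$, is 1-Lipschitz in $u$, and satisfies $|\Phi|\le|u|$. For $0\le\tau\le1$ we have $\Phi(\tau p,z,\tau u)=\tau\Phi(p,z,u)$, and therefore

$$|\Phi(p,z,u)-\Phi(\tau p,z,u)|\le2(1-\tau)|u|.$$

Take $x\ne x'$ with $a(x')\le a(x)$, and let $\tau=a(x')/a(x)$. It follows that

$$|N(x)-N(x')|\le2(1-\tau)|U(x)|+2|Z(x)-Z(x')|+|U(x)-U(x')|.$$

The function $\sqrt a$ is $C/L$-Lipschitz, and $\sqrt{a(x)}\ge\min(L,|x|)/(2L)$. So

$$1-\tau\le\min\Big(1,\frac{C|x-x'|}{\min(L,|x|)}\Big)\le\frac{C|x-x'|^H}{\min(L,|x|)^H}.$$

Each coordinate of $U$ is Gaussian and satisfies (10). Consequently

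$$\|U(x)\|_8\le C\sqrt n\,\min(L,|x|)^H,\qquad\|N(x)-N(x')\|_8\le C\sqrt n\,|x-x'|^H.$$

Since $n\ge10$, we have $\mathbb E|Z(x)|^{-8}=[(n-3)(n-5)(n-7)(n-9)]^{-1}\le Cn^{-4}$. Now (16) follows from Hölder's inequality, applied to $|g|\le|U|/|Z|$ and to

$$|g(x)-g(x')|\le\frac{|N(x)-N(x')|}{|Z(x')|}+\frac{|U(x)|\,|Z(x)-Z(x')|}{|Z(x)|\,|Z(x')|}.$$

*Step 3: the cost of $s$.* The fields $g$ and $\xi$ are independent. By (4) and (16), a constant multiple of $g\xi$ satisfies the hypotheses of Lemma 1. Since $1-s=\varphi-g$, that lemma and (11) give

$$\mathbb E\|(1-s)\xi\|_{V_0}^2\le C(L^{-2H}+\eta L^k).$$

Outside $B_L$ we have $s=1$. Inside, $\mathbb Es(x)\le C$ by (16). The coordinates of $Y(x)$ are independent centered Gaussians with variance $a^2+2\varphi(1-\rho)\ge a^2$, evaluated at $x$. Hence

$$\mathbb E\log s(x)=\mathbb E\log|Y(x)|-\mathbb E\log|Z(x)|\ge\log a(x).$$

By (9) and (12), $\mathbb E\Psi(s)\le C(L^{-2H}+\eta L^k)$. Substituting this and (7) into (15) gives

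$$\mathbb EK_{\rm link}\le n(H/k)\log\eta+C(nL^{-2H}+\eta L^k).$$

The choice $L=\min(1,(n/\eta)^{1/(2H+k)})$ satisfies $\eta L^k\ge1$ and yields (14). $\blacksquare$

## Appendix C. Upper bounds on the delay

### C.1. Two sensors

**Lemma 2.** *The score of a single link with true correlation $r$ has information at least $\frac n2\log\frac1{1-r^2}-Cn$.*

*Proof.* Write the two vectors in polar coordinates, rescale both lengths by $\sqrt{1-r^2}$, and integrate them out. The likelihood ratio of the score $S$ is

$$\frac{dP_0}{dP_1}(S)=(1-r^2)^{n/2}\,\mathbb E_{\chi,\chi'}e^{rS\chi\chi'},$$

where $\chi,\chi'$ are the lengths of independent standard normal vectors in $\mathbb R^n$. Since $\chi\chi'\le(\chi^2+\chi'^2)/2$, the expectation is at most $(1-|S|)^{-n}$.

Under $P_1$, $S$ is one coordinate of a uniform unit vector in $\mathbb R^n$. So $|S|$ is stochastically largest when $n=2$, and in that case $-\mathbb E\log(1-|S|)$ is finite. Taking negative logarithms and averaging under $P_1$ proves the lemma. $\blacksquare$

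### C.2. The witness test

**Lemma 3.** *Let $\kappa=n-1$ for all scores and $\kappa=1$ for link scores. There is a constant $C_0$ with the following property. Suppose $L\le\min(1,R)$, $M=\eta L^k$, and*

$$\kappa M\ge C_0n,\qquad b:=\frac{nL^{-2H}}{\kappa M}\ge1.$$

*Then, with probability at least $1-e^{-cM}$ over $V$, the indicator of the event $G$ in Section 4.4 has information at least $c\kappa M\log(eb)$.*

*Proof.* The hypotheses imply $M\ge C_0$. For large $C_0$, the number of tiles inside $B_L$ is of order $M$. Each supplies a pair independently with probability $(1-e^{-1})^2$. Hence $J\asymp M$ except with probability $e^{-cM}$. Fix such a placement. The selected sensors and the origin are at mutual distances at least $h$, and $|v_i-w_i|\le Ch$.

*After the fault.* We have $P_1(S(0,v_i)\le0)=1/2$. For a selected pair $(w,v)$,

$$\sqrt{1-S(v,w)^2}\le\frac{|X(v)-X(w)|}{|X(v)|},$$

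and by (3),

$$|t(v)-t(w)|\le\frac{|\xi(v)-\xi(w)|}{|Z(v)|}+\frac{|\xi(w)|\,|Z(v)-Z(w)|}{|Z(v)|\,|Z(w)|}.$$

The variables $\sqrt n/|X(v)|$ and $\sqrt n/|Z(v)|$ are bounded in probability, uniformly for $n\ge2$. By (4), we can therefore fix $A$ so that each pair agrees with probability at least $3/4$, under either definition. Each pair is then a witness with probability at least $1/4$. The mean fraction of witnesses is at most $1/8+P_1(G)$, so $P_1(G)\ge1/8$.

*Before the fault.* For $\varepsilon>0$, let $B$ be the event that $|X(v_i)-X(0)|>\varepsilon\sqrt n$ for some $i$. A chi-square variable $W$ with $n$ degrees of freedom has $\mathbb Ee^{W/4}=2^{n/2}$. So (4) gives

$$P_0(B)\le J\,2^{n/2}\exp(-c\varepsilon^2nL^{-2H}).$$

If $S(0,v_i)\le0$, then $|X(v_i)|\le|X(v_i)-X(0)|$. Outside $B$, every witness therefore satisfies

$$E_i=\{\,|X(v_i)|\le\varepsilon\sqrt n\text{ and pair }i\text{ agrees}\,\}.$$

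We bound the probabilities of these events sequentially.

For all scores, reveal $X(w_1),X(v_1),X(w_2),X(v_2),\dots$ in order. Given the past, $X(v_i)$ is an isotropic Gaussian vector whose coordinate variance is at least $ch^{2H}$, by (5). On $E_i$, its projection orthogonal to $X(w_i)$ lies in a ball of dimension $n-1$ and radius $A\varepsilon\sqrt n\,h^H$. This ball has volume at most $(C\varepsilon h^H)^{n-1}$, and the conditional density of the projection is at most $(Ch^{-H})^{n-1}$.

For link scores, work under $\widetilde P_0$. Condition on $(\chi,Y)$ and reveal $y_{w_1},y_{v_1},y_{w_2},y_{v_2},\dots$. By (5), applied with the origin among the conditioning points, $y_{v_i}$ has conditional variance at least $ch^{2H}$. On $E_i$ it lies within $A\varepsilon h^H$ of the known value $t(w_i)|Y_{v_i}|$.

In both cases $E_i$ is determined once the value at $v_i$ is revealed, and its conditional probability is at most $(C_1\varepsilon)^\kappa$ for a constant $C_1$. If $C_1\varepsilon\le1$, a union bound over sets of at least $J/8$ pairs gives

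$$P_0(G)\le J\,2^{n/2}\exp(-c\varepsilon^2nL^{-2H})+2^J(C_1\varepsilon)^{\kappa J/8}.$$

Take $\varepsilon=C_1^{-1}(2e)^{-8}b^{-1/4}$. The second term is at most $\exp[-\kappa J(1+\frac1{32}\log b)]$. The first is at most $J2^{n/2}\exp(-c\kappa M\sqrt b)$. Since $J\le CM$, $M\ge C_0$ and $n\le\kappa M/C_0$, its prefactor is absorbed when $C_0$ is large. Hence

$$P_0(G)\le2\exp(-c\kappa M\log(eb)),$$

with $c$ independent of $C_0$. The information in the indicator of $G$ is at least $P_1(G)\log(1/P_0(G))-\log2$. Enlarging $C_0$ once more proves the lemma. $\blacksquare$

### C.3. Completion of the proofs

We apply (1), and use $\Delta\le1/d$ on the exceptional placements.

*Theorem 4.2.* Apply Lemma 3 to all scores with $L=R_*$. Then $M=\eta^\gamma$ and $b=n/(n-1)$. We obtain

$$\mathcal D_{\rm all}\le C\eta^{-\gamma}+e^{-c\eta^\gamma}/d\le C\eta^{-\gamma}.$$

*Theorem 6.1.* Take $L=R$. Then $M=m$ and $b\ge(\eta^\gamma/m)^{1+2H/k}$, so

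$$\mathcal D_{\rm all}\le\frac{C}{m\log(e\eta^\gamma/m)}+\frac{e^{-cm}}d.$$

The second term is absorbed by the first, because $e^{-cm}\le C/m^2$ and $m\ge\log\eta$.

*Theorem 4.1.* Except with probability $\exp(-c\log^2\eta)$, the nearest neighbor satisfies $\delta^k\le(\log\eta)^2/\eta$. By (4), its correlation $r$ with the origin satisfies $1-r^2\le C\delta^{2H}$. By Lemma 2, its score alone then has information at least $n[(H/k)\log\eta-C\log\log\eta]$. Therefore

$$\mathcal D_{\rm link}\le(1+o(1))\,\frac{T}{T-1}\,\frac{k}{H\log\eta},\tag{17}$$

uniformly in $T$. Together with (8) and (14), this proves the assertion for $T\ge\eta$.

If $(\eta/n)^\gamma<C_0$, then (17) already has the order claimed in the first assertion. Otherwise, apply Lemma 3 to link scores with $L=(n/\eta)^{1/(2H+k)}$. Then $M=n(\eta/n)^\gamma\ge C_0n$ and $b=1$. We obtain

$$\mathcal D_{\rm link}\le CT/M+e^{-cM}/d\le C(T/\eta)^\gamma.$$

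Taking the smaller of this bound and (17) completes the proof. $\blacksquare$
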